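# How Long Must Warm-up Last? Tight Bounds without Balancedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alimisis, Islamov and Lucchi explain learning-rate warm-up through a bound on curvature in terms of the current loss, and derive a loss-driven step-size from it. For unregularized linear networks, their bound needs balanced layers. We determine what warm-up can achieve without this assumption. Take their $1\times1\times1$ network with initial loss $1/2$ and initial sharpness of order $m$. We ask for the shortest warm-up that reaches a learning rate above the initial stability threshold while the loss never exceeds its initial value. The answer is $\Theta(m^2)$ steps, and their loss-driven rule attains it. A non-decreasing schedule fixed in advance, which knows the initial sharpness only within a factor $3/2$, needs $e^{\Theta(m)}$ steps. Linear warm-up fails however long it lasts. We also give the trade-off between length and permitted loss, and extend the optimality of the loss-driven rule to wide two-layer linear networks with general full-rank data.

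## 1 Introduction

Alimisis et al. (2025) call a function $(H_0,H_1)$-smooth if $\|\nabla^2f(w)\|_2\le H_0+H_1(f(w)-f^*)$. On this class, gradient descent (GD) can safely raise its learning rate (LR) as the loss falls. This leads them to a one-parameter schedule, which for a constant target LR $\bar\eta$ reads

$$\eta_k=\frac{\bar\eta}{\max\{1,\ (f(w_k)-f^*)/C\}}.\tag{1}$$

Their experiments use the mini-batch loss in place of $f-f^*$.

Their theory compares loss-driven steps with a constant step, and their experiments find that (1) roughly ties with tuned linear warm-up. Neither shows that looking at the loss is necessary. Moreover, for unregularized linear networks they prove the curvature bound only when the layers are balanced. A wide Gaussian initialization is far from balanced, and there the loss can vanish while the curvature hardly changes. We therefore ask:

*When curvature does not fall with the loss, how short can warm-up be, and does it help to look at the loss?*

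Our contributions are as follows.

1. We prove a counterpart of $(H_0,H_1)$-smoothness for all two-layer linear networks. Under arbitrary step-sizes, curvature is bounded from *below* in terms of the *cumulative* loss.

2. We determine the shortest warm-up on the $1\times1\times1$ network under a cap on the loss. Rule (1) is optimal up to a constant factor among all step-size sequences, including those chosen with knowledge of the initialization.

3. We show that predetermined non-decreasing schedules need exponentially many steps, and we give one that attains the right exponent up to a constant. Linear warm-up fails.

4. For two-layer linear networks, we remove balancedness from the convergence guarantee of Alimisis et al. under the Aiming condition. For wide networks we verify that condition along the run and obtain matching bounds on the warm-up length.

## 2 Related Works

**Warm-up and generalized smoothness.** Loss-dependent curvature bounds also appear in Vaswani and Babanezhad (2025) and Liu et al. (2025). Riabinin et al. (2026) apply them to norm-constrained optimizers, and Lobanov (2026) gives accelerated methods and oracle lower bounds in the convex case. The step-size lower bounds of Alimisis et al. concern constant steps, and those of Liu et al. concern non-increasing ones. Ours apply to increasing schedules and to arbitrary sequences. We know of no earlier tight trade-off between warm-up length and peak loss.

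**Curvature dynamics.** An unstable step-size can produce a loss spike that lowers the curvature (Lewkowycz et al., 2020; Damian et al., 2023). Gilmer et al. (2022) and Kalra and Barkeshli (2024) identify this forced flattening as a main effect of warm-up. We take the mechanism from these works and quantify its cost.

For the scalar model below, Wang et al. (2022) prove convergence and balancing at large constant step-sizes, and Liang and Montúfar (2025) find the exact critical constant step-size. In our regime it is about four divided by the initial sharpness, whereas our target LR may be any fixed multiple of that. The evolution of the imbalance goes back to Du et al. (2018). Its squared norm, which enters our Lyapunov function, is a familiar explicit regularizer (Tu et al., 2016).

**Delayed instability.** When a parameter is swept through a period-doubling bifurcation, the instability appears late (Kapral and Mandel, 1985; Baesens, 1991). Marion (2026) and Itin (2026) discuss delays at the edge of stability. Topollai and Choromanska (2026) compute, for a quadratic, how contraction during linear warm-up offsets later growth. Theorem 2 rests on this known effect. The new step is a doubling argument that applies to every shape of non-decreasing schedule.

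## 3 The Cost of Reducing Curvature

We start with the network of Alimisis et al. (2025, Section 3), with unit input and a factor $1/2$:

$$f(u,v)=\tfrac12(uv-y)^2 .$$

Put $p=uv$, $r=p-y$, $s=u^2+v^2$ and $b=|u^2-v^2|$, so that $s=\sqrt{b^2+4p^2}$. The *sharpness* $\lambda(w)$ is the largest eigenvalue of $\nabla^2f(w)$. Here the Hessian is $(v,u)^\top(v,u)$ plus a matrix of norm $|r|$, so $|\lambda-s|\le|r|$. With $z=\eta r$, one GD step gives

$$r'=r-zs+z^2p,\qquad s'=(1+z^2)s-4zp,\qquad b'=|1-z^2|\,b.\tag{2}$$

Gradient flow conserves $b$, so it ends at a minimizer of sharpness at least $b_0$. Any $(H_0,H_1)$ bound that holds along this flow has $H_0\ge b_0$, and therefore certifies no step-size above order $1/b_0$. To use a larger LR, GD must reduce $b$. By (2), this requires a nonzero residual.

### 3.1 Two-Layer Linear Networks

Let $w=(U,V)$ with $U\in\mathbb R^{d_1\times n}$ and $V\in\mathbb R^{n\times d_2}$, and let

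$$f(w)=\tfrac12\|UVX-Y\|^2,\qquad \kappa^{-1}I\preceq XX^\top\preceq I .$$

Unmarked norms are Frobenius norms. Write $d=d_1+d_2$, $W=UV$ and $W^*=YX^\top(XX^\top)^{-1}$. We assume $n\ge\operatorname{rank}W^*$, so the set of minimizers is $\mathcal S=\{w:UV=W^*\}$. The suboptimality is $\Delta=f-f^*$, and the *imbalance* is $D=U^\top U-VV^\top$. A subscript $k$ denotes the value at the $k$-th GD iterate.

**Proposition 1.** *For every initialization and all real step-sizes,*

$$\|D_0\|^2-\|D_K\|^2\ \le\ 2\sum_{k<K}\|W_{k+1}-W_k\|^2\ \le\ 16\kappa\sum_{k\le K}\Delta_k .\tag{3}$$

*The constant $16$ cannot be lowered. Consequently,*

$$d\kappa^2\lambda(w_K)^2\ \ge\ \|D_0\|^2-16\kappa\sum_{k\le K}\Delta_k .$$

Flattening an unbalanced network thus requires a minimum area under the loss curve. A catapult supplies this area in one tall spike. Warm-up can at best spread it over many steps.

In the other direction, a decrease in imbalance can absorb the part of the gradient that the loss does not control.

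**Proposition 2.** *Let $H_0\ge8\|W^*\|_2$ and $H_0H_1\ge64\kappa$. From any point, a step with $0\le\eta_k\le1/(H_0+H_1\Delta_k)$ satisfies*

$$\eta_k^2\|\nabla f(w_k)\|^2\le\eta_k^2(H_0+H_1\Delta_k)\Delta_k+\frac2{H_0}\big(\|D_k\|^2-\|D_{k+1}\|^2\big).$$

Without the last term, this is the gradient bound that $(H_0,H_1)$-smoothness would give, up to constants. The last term telescopes, and $H_0,H_1$ do not depend on the imbalance. Both propositions are proved in Appendix A.

## 4 Theoretical Analysis of the Warm-up Length

The upper bounds of this section are proved in Appendix C and the lower bounds in Appendix D.

### 4.1 Notation and Assumptions

Given a target LR $\bar\eta$, the *warm-up length* of a run is

$$T=\#\{k:\eta_k\ne\bar\eta\}.$$

For a non-decreasing schedule this is the usual length. For rule (1), the counted steps need not be consecutive.

**Definition 1 (warm-up problem).** Fix $\rho\ge3$, $R\ge1$, $m\ge6000\rho^2R$ and $y\in[-1,1]$, and set $\bar\eta=\rho/m$. Run GD on the $1\times1\times1$ network from a point with $r_0=1$ and $b_0\in[m,3m/2]$. The run *succeeds* if

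$$f(w_k)\le R^2f(w_0)\ \text{ for all }k,\qquad f(w_k)\to0,\qquad\limsup_k\lambda(w_k)\le2/\bar\eta .$$

The choice $r_0=1$ fixes the scale. The case $R=1$ asks that the loss never exceed its initial value. When $T$ is finite, the last requirement only rules out landing exactly on an unstable minimizer (Lemma 2).

Theorems 1–4 concern this problem. They hold equally for a $1\times n\times1$ network, because (2) remains true with $p=\langle u,v\rangle$, $s=\|u\|^2+\|v\|^2$ and $b=\|u+v\|\,\|u-v\|$.

### 4.2 Lower Bounds

**Theorem 1.** *Every successful run, with arbitrary real step-sizes, satisfies*

$$T+1\ge\frac{m^2}{53R^2}.$$

A *predetermined warm-up* is a sequence $0\le\eta_0\le\eta_1\le\cdots$ that is eventually equal to $\bar\eta$. It may depend on $\rho,R,m,y$, but not on $b_0$.

**Theorem 2.**

1. *If $b_0$ is uniform on $[m,3m/2]$, every predetermined warm-up of length $T$ satisfies*
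$$\Pr[\text{success}]\le150\,\frac Rm\,\log_2(T+1).$$
*In particular, success with probability $1/2$ requires $T+1\ge2^{m/(300R)}$.*

2. *Linear warm-up, $\eta_k=\eta_0+(\bar\eta-\eta_0)\min\{k/T,1\}$ with $0\le\eta_0\le1/m$, fails for every $b_0$ and every $T\ge4\rho$.*

For $T<4\rho$, part 1 bounds the success probability of linear warm-up by $O((R/m)\log\rho)$.

While the LR is stable, the residual becomes exponentially small. It must grow back before it can reduce the curvature, and meanwhile the LR keeps rising. The proof shows that, to avoid a spike, the schedule must spend more steps within a relative distance $O(R/m)$ of the threshold $2/b_0$ than it has spent above $1/m$ until then. Since the threshold is unknown, the elapsed time has to double $\Omega(m/R)$ times.

### 4.3 Matching Upper Bounds

**Theorem 3.** *Rule (1) with $C=R^2/(8\rho^2)$ keeps $f(w_k)\le R^2f(w_0)$, drives the loss to zero, and has*

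$$T\le\frac{24\rho^2m^2}{R^2}$$

*for every $b_0\in[m,3m/2]$. It succeeds for all but countably many $b_0$.*

The doubling in the lower bound also suggests a predetermined schedule. Put

$$J=\Big\lceil\frac{150m}R\log\frac\rho{1.3}\Big\rceil,\qquad a=\frac1J\log\frac\rho{1.3},\qquad L=\Big\lceil\frac{\log(2R)}a\Big\rceil .$$

In stage $j=0,\dots,J-1$, take $2^jL$ steps of size $1.3\,e^{ja}/m$. Stage $J$ uses $\bar\eta$ forever.

**Theorem 4.** *This schedule succeeds for every $b_0\in[m,3m/2]$. Its length is*

$$T=(2^J-1)L\le e^{O((m/R)\log\rho)}\log(2R).$$

For fixed $\rho$ and $R=1$, the four theorems give the following picture.

| Step-size rule | Shortest successful warm-up |
|---|---|
| Arbitrary, with knowledge of $w_0$ | $\Theta(m^2)$ |
| Loss-driven rule (1) | $\Theta(m^2)$ |
| Predetermined and non-decreasing | $e^{\Theta(m)}$ |
| Linear | no length suffices |

### 4.4 Extension to General Two-Layer Linear Networks

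We return to the setting of Section 3.1. Following Liu et al. (2023), the *Aiming condition* holds at $w$ with constant $\theta$ if $\langle\nabla f(w),w-\hat w\rangle\ge\theta\Delta(w)$ for a nearest point $\hat w\in\mathcal S$.

**Theorem 5.** *Let $H_0,H_1$ be as in Proposition 2 and let $\theta\in(0,1]$. Suppose that, for $k<K$, we have $0\le\eta_k\le\theta/(H_0+H_1\Delta_k)$ and Aiming holds at $w_k$ with constant $\theta$. Then*

$$\theta\sum_{k<K}\eta_k\Delta_k+\frac2{H_0}\|D_K\|^2\ \le\ \mathcal V_0:=\operatorname{dist}(w_0,\mathcal S)^2+\frac2{H_0}\|D_0\|^2 .$$

With the largest permitted steps, at most $(H_0/\gamma+H_1)\mathcal V_0/\theta^2$ of these iterates have $\Delta_k>\gamma$. This is the rate of Alimisis et al. (2025, Section 4.3), for the best iterate and with $\mathcal V_0$ in place of the squared distance. It needs no bound on the Hessian, and the steps may be unstable.

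For wide networks, Aiming need not be assumed. Let $P=ZZ^\top$, where $Z\in\mathbb R^{d\times n}$ stacks $U$ on top of $V^\top$.

**Theorem 6.** *Let $\rho\ge1$ and $\bar\eta=\rho/m$. There are constants $c=c(\rho,\kappa,d)>0$ and $\rho_0=\rho_0(\kappa,d)$ with the following property. Suppose that $F>0$ and*

$$mI\preceq P_0\preceq2mI,\qquad\|W^*\|\le\frac m{16\rho},\qquad\Delta_0\le F\le cm^2 .$$

1. *Rule (1) with $C=F/(144\rho^2d)$ gives $\Delta_k\le F$ for all $k$, $\Delta_k\to0$, and $T\le2448\rho^2d^2m^2/F$.*

2. *If $\rho\ge\rho_0$, every run with $\eta_k\in[0,\bar\eta]$, $\sup_k\Delta_k\le F$ and $\limsup_k\lambda(w_k)\le2/\bar\eta$ has $T+1\ge m^2/(4\rho^2F)$.*

For example, fix the data and draw all weights independently from $\mathcal N(0,1)$. As $n\to\infty$, we have $P_0/n\to I$, and $\Delta_0$ is of order $n$. The hypotheses then hold with probability tending to one for $m=2n/3$ and $F=\Delta_0$. For $\rho\ge\rho_0$, the shortest warm-up that never exceeds the initial loss is therefore linear in the width.

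## 5 Conclusion, Limitations, and Future Work

The loss-driven schedule remains order-optimal in a regime where the curvature bound that motivated it gives no useful increase in step-size. On the $1\times1\times1$ network it is exponentially shorter than every predetermined warm-up.

We treat two-layer linear networks only, take the target LR as given, and do not optimize the dependence on $\rho$. The constant $c$ in Theorem 6 is exponentially small in $\rho^2d$.

Theorem 2 concerns exact, deterministic GD. Noise or rounding can keep the residual from becoming exponentially small, which should shorten the delay. In the networks of Kalra and Barkeshli (2024), where sharpness also changes without instability, longer linear warm-ups do produce smaller spikes. The optimal length under noise and the power of non-monotone predetermined schedules remain open.

# Appendix

## A Proofs for Section 3

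Write $A=UU^\top$, $B=V^\top V$ and $G=(W-W^*)XX^\top$. Then $\Delta=\frac12\|(W-W^*)X\|^2$ and $\nabla f=(GV^\top,U^\top G)$. It follows that

$$\langle G,W-W^*\rangle=2\Delta,\qquad\frac{2\Delta}\kappa\le\|G\|^2\le2\Delta,\qquad\|W-W^*\|^2\le2\kappa\Delta .\tag{4}$$

The second derivative of $f$ in the direction $(\dot U,\dot V)$ is

$$\|(\dot UV+U\dot V)X\|^2+2\langle G,\dot U\dot V\rangle .\tag{5}$$

We also have $\|D\|^2=\|A\|^2+\|B\|^2-2\|W\|^2$ and $\|P\|^2=\|D\|^2+4\|W\|^2$.

With $\Gamma=\eta G$, a step is $U'=U-\Gamma V^\top$, $V'=V-U^\top\Gamma$. Hence

$$W'-W=-A\Gamma-\Gamma B+\Gamma W^\top\Gamma,\qquad D'-D=V\Gamma^\top\Gamma V^\top-U^\top\Gamma\Gamma^\top U.\tag{6}$$

Put

$$S_1=W^\top\Gamma,\quad S_2=\Gamma W^\top,\quad E_1=\Gamma^\top A\Gamma,\quad E_2=\Gamma B\Gamma^\top,\quad M=U^\top\Gamma V^\top .$$

Expanding the squares in (6) gives

$$\|D'\|^2-\|D\|^2=-2\|A\Gamma\|^2-2\|\Gamma B\|^2-2\|\Gamma W^\top\Gamma\|^2+\sum_{i=1}^2\big(2\|S_i\|^2+\|E_i\|^2\big),\tag{7}$$

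$$\|W'-W\|^2=\|A\Gamma\|^2+\|\Gamma B\|^2+\|\Gamma W^\top\Gamma\|^2+2\|M\|^2-2\sum_{i=1}^2\langle E_i,S_i\rangle .\tag{8}$$

**Proof of Proposition 1.** The matrices $E_i$ are symmetric, and cyclicity of the trace gives $\operatorname{tr}(S_1^2)=\operatorname{tr}(S_2^2)=\operatorname{tr}(M^2)$. Adding twice (8) to (7) therefore yields

$$2\|W'-W\|^2+\|D'\|^2-\|D\|^2=\sum_{i=1}^2\|E_i-S_i-S_i^\top\|^2+2\|M-M^\top\|^2\ge0 .\tag{9}$$

Summing over steps proves the first inequality in (3). The second follows from $\|W_{k+1}-W_k\|^2\le4\kappa(\Delta_k+\Delta_{k+1})$.

Moving one layer at a time in (5) gives $\kappa\lambda\ge\max\{\|A\|_2,\|B\|_2\}$. Thus $\|D\|^2\le d\kappa^2\lambda^2$, which proves the curvature bound.

To see that $16$ is optimal, take the scalar network with $y=0$, $r_0=1$ and $\eta_k=4/(s_k+\sqrt{s_k^2-8})$. This step solves $\eta_k(s_k-\eta_k)=2$, so $r_{k+1}=-r_k$ and $\Delta_k=1/2$. The sum of squares in (9) equals $\eta_k^2[(\eta_ku_k^2-2)^2+(\eta_kv_k^2-2)^2]\le8\eta_k^2$. Hence $b_k^2-b_{k+1}^2\ge8(1-\eta_k^2)$. As $b_0\to\infty$ with $K$ fixed, the two ends of (3) tend to $8K$ and $8(K+1)$. Now let $K\to\infty$. ∎

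**Proof of Proposition 2.** Whenever $\|\Gamma\|\le1$, we have $\|E_1\|\le\|A\Gamma\|$ and $\|E_2\|\le\|\Gamma B\|$. Then (7) implies

$$\|A\Gamma\|^2+\|\Gamma B\|^2\le\|D\|^2-\|D'\|^2+4\|W\|_2^2\|\Gamma\|^2 .\tag{10}$$

This applies here, since $\|\Gamma\|^2\le2\Delta/(H_0+H_1\Delta)^2\le1/(2H_0H_1)<1$. By Young's inequality and (10),

$$\begin{aligned}\eta^2\|\nabla f\|^2=\langle\Gamma,A\Gamma\rangle+\langle\Gamma,\Gamma B\rangle&\le\frac{H_0}4\|\Gamma\|^2+\frac2{H_0}\big(\|A\Gamma\|^2+\|\Gamma B\|^2\big)\\&\le\eta^2\Big(\frac{H_0}2+\frac{16\|W\|_2^2}{H_0}\Big)\Delta+\frac2{H_0}\big(\|D\|^2-\|D'\|^2\big).\end{aligned}$$

Finally, $\|W\|_2^2\le2\|W^*\|_2^2+4\kappa\Delta$, so $16\|W\|_2^2/H_0\le H_0/2+H_1\Delta$. ∎

## B Useful Lemmas

In the setting of Definition 1, write $\epsilon=R/m$ and $z_k=\eta_kr_k$. The cap on the loss is $|r_k|\le R$. Our assumptions give $\rho^2\epsilon^2\le\epsilon/6000$ and $\epsilon\le1/54000$.

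**Lemma 1.** *If $0\le\eta_k\le\bar\eta$, $|r_k|\le R$ and $b_k\ge m/\rho$, then $|z_k|\le\rho\epsilon$ and*

$$b_{k+1}=(1-z_k^2)b_k,\qquad r_{k+1}=(1-\xi_k)r_k,\qquad\xi_k=\eta_kb_ke^{\delta_k},\quad|\delta_k|\le\frac\epsilon{300}.$$

*In particular,*

$$r_{k+1}^2-r_k^2=\xi_k(\xi_k-2)r_k^2 .\tag{11}$$

*Proof.* By (2), $\xi_k=\eta_k(s_k-z_kp_k)$. We have $|p_k|\le2R\le2\rho\epsilon b_k$ and $0\le s_k-b_k\le2p_k^2/b_k$. Hence $|s_k-z_kp_k-b_k|\le10\rho^2\epsilon^2b_k$, which gives $|\delta_k|\le20\rho^2\epsilon^2\le\epsilon/300$. ∎

**Lemma 2.** *On the scalar network, suppose $T<\infty$, $r_k\to0$ and $r_k\ne0$ for all $k$. Then $\lim_k\lambda(w_k)\le2/\bar\eta$.*

*Proof.* By (2), $b_k$ is eventually non-increasing. So $s_k$ and $\lambda(w_k)$ converge to a common limit $s_\infty$, and $r_{k+1}/r_k\to1-\bar\eta s_\infty$. Since $r_k\to0$, this limit has modulus at most one. ∎

**Lemma 3.** *Suppose $0\le\Delta_k\le F$ for $k\le K$, and $\Delta_{k+1}\ge2\Delta_k$ for all but at most $T$ indices $k<K$. Then $\sum_{k\le K}\Delta_k\le2(T+1)F$.*

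*Proof.* At the doubling indices, $\Delta_k\le\Delta_{k+1}-\Delta_k$. At the others, the same holds after adding $2F$ on the right. Sum over $k<K$ and add $\Delta_K$. ∎

The next lemma is a local verification of Aiming, in the spirit of Liu et al. (2023).

**Lemma 4.** *If $P\succeq\mu I$ with $\mu>0$, then $\operatorname{dist}(w,\mathcal S)^2\le2\kappa\Delta/\mu$. If also $\kappa\sqrt{2\Delta}\le\mu$, then Aiming holds at $w$ with $\theta=1$.*

*Proof.* We have $A\succeq\mu I$. Adding $U^\top A^{-1}(W^*-W)$ to $V$ produces a minimizer, and (4) gives the distance bound.

Let $w-\hat w=(\dot U,\dot V)$ for a nearest minimizer $\hat w$. Then $\dot UV+U\dot V=W-W^*+\dot U\dot V$, so

$$\langle\nabla f,w-\hat w\rangle=2\Delta+\langle G,\dot U\dot V\rangle\ge2\Delta-\tfrac12\sqrt{2\Delta}\,\operatorname{dist}(w,\mathcal S)^2\ge\Delta .\qquad∎$$

**Lemma 5.** *Put $Q_k=\sum_{j<k}\|\Gamma_j\|^2$ and $\nu(Q)=e^{-4Q}(3\sqrt d)^{1-d}$. Suppose $P_0\succeq mI$, $\|P_k\|\le3\sqrt d\,m$, and $\|\Gamma_j\|^2\le1/2$ for $j<k$. Then $P_k\succeq\nu(Q_k)\,mI$.*

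*Proof.* A step multiplies $Z$ on the left by $\begin{pmatrix}I&-\Gamma\\-\Gamma^\top&I\end{pmatrix}$. The determinant of this matrix is $\det(I-\Gamma^\top\Gamma)\ge e^{-2\|\Gamma\|^2}$. Thus $\det P_k\ge e^{-4Q_k}m^d$. Divide by the product of the $d-1$ largest eigenvalues. ∎

## C Missing Proofs for the Upper Bounds

### C.1 Proof of Theorem 3

Put $h=\sqrt{2C}=R/(2\rho)$. Rule (1) gives $|z_k|\le\bar\eta h$ and $\eta_kr_k^2=\bar\eta\min\{r_k^2,h^2\}$.

**Invariants.** We show by induction that $|r_k|\le R$ and $m/\rho\le b_k\le3m/2$. Assume this for all $k<K$. Lemma 1 applies to these steps, so $b_k$ is non-increasing up to time $K$. Also $\xi_k|r_k|\le2m\bar\eta h=R$, and therefore

$$|r_K|\le\max\{|r_{K-1}|,\ \xi_{K-1}|r_{K-1}|\}\le R .$$

For the lower bound on $b_K$, we may assume there is a first $\tau\le K$ with $b_\tau\le3m/(2\rho)$. Then $\tau\ge1$ and $b_\tau\ge(1-\rho^2\epsilon^2)\,3m/(2\rho)$. For $\tau\le k<K$ we have $\xi_k\le8/5$, so (11) gives

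$$r_k^2-r_{k+1}^2\ge\tfrac14\xi_k^2r_k^2\ge\frac{m^2z_k^2}{8\rho^2}.$$

Hence $\sum_{\tau\le k<K}z_k^2\le8\rho^2\epsilon^2$, and $b_K\ge(1-9\rho^2\epsilon^2)\,3m/(2\rho)\ge m/\rho$.

**Length.** By Lemma 1, $\xi_k^2r_k^2\le2b_k^2z_k^2\le2(b_k^2-b_{k+1}^2)$. Summing (11) gives

$$2\sum_k\xi_kr_k^2\le1+2b_0^2\le6m^2 .$$

Since $\bar\eta b_k\ge1$, we have $2\xi_kr_k^2\ge\min\{r_k^2,h^2\}$. So $\sum_k\min\{r_k^2,h^2\}\le6m^2$. This gives $r_k\to0$ and $T\le6m^2/h^2=24\rho^2m^2/R^2$.

**Exact zeros.** By Lemma 2, it remains to show that only countably many $b_0$ lead to some $r_k=0$. At each step, $z_k$ equals either $\bar\eta r_k$ or $\bar\eta h^2/r_k$, and the second form is used only when $r_k\ne0$. Fix a finite pattern of these choices. By (2), $r_k$ and $s_k$ are then rational functions of $s_0$.

Consider their orders of growth as $s_0\to\infty$. Since $z_0$ is a nonzero constant, $r_1$ and $s_1$ both have order one. Suppose $r_k$ and $s_k$ both have order $q\ge1$. By (2), the first choice gives both successors order $3q$, and the second gives both order $q$. In each case a single term dominates, so nothing cancels.

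Thus no $r_k$ vanishes identically, and each has finitely many zeros. There are countably many finite patterns, and $b_0\mapsto s_0$ is injective. ∎

### C.2 Proof of Theorem 4

We have $\epsilon/300\le a\le\epsilon/150$. Put $x_k=\eta_kb_k$. We show by induction that

$$\tfrac54\le x_k\le2e^{38a},\qquad|r_k|\le R .\tag{12}$$

This holds at $k=0$, where $x_0\in[1.3,1.95]$. Assume it for all $k<K$. Then $b_k\ge m/\rho$, so Lemma 1 applies to these steps, with $|\delta_k|\le a$ and $z_k^2\le a/20$. Using $2q-1\le q^2$ with $q=e^{39a}$, we obtain

$$\xi_k\ge\tfrac65,\qquad|r_{k+1}|=(\xi_k-1)|r_k|\le e^{78a}|r_k|\qquad(k<K).\tag{13}$$

**Lower bound on $x_K$.** Let $\tau\le K$ be minimal such that $x_k\le3/2$ for all $\tau\le k<K$. Either $\tau=0$ or $x_{\tau-1}>3/2$, and in both cases $x_\tau\ge1.3$. On this range $|r_{k+1}|\le0.6|r_k|$, so $\sum_{\tau\le k<K}z_k^2\le2\rho^2\epsilon^2$. Since the LR does not decrease, $x_K\ge1.3(1-2\rho^2\epsilon^2)\ge5/4$.

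**Upper bound on $x_K$.** Suppose $x_K>2e^{38a}$. Since $x_k$ can increase only when the LR changes, $K$ is the first step of a stage $j\ge1$. For $k$ in stage $j-i$, where $1\le i\le j$, monotonicity of $b_k$ gives $\xi_k\ge2e^{38a-(i+1)a}$.

The function $t\mapsto\log(2e^t-1)$ vanishes at zero, and its derivative lies in $[1,6]$ wherever $2e^t\ge6/5$. Hence $\log(\xi_k-1)\ge38a-6(i+1)a$. Using $\sum_{i=1}^j2^{-i}\ge1/2$ and $\sum_{i\ge1}(i+1)2^{-i}=3$, we get

$$\log|r_K|\ge\sum_{i=1}^j2^{j-i}La\,\big(38-6(i+1)\big)\ge2^jLa\ge2\log(2R).$$

This contradicts $|r_K|\le2R$, which follows from (13).

**Bound on $r_K$.** Suppose $|r_K|>R$. Then $\xi_{K-1}>2$, so $x_{K-1}>2e^{-a}$ and $x_K>2e^{-2a}$. In stage $0$ we have $x_k\le1.95$, so $K>L$.

Put $\ell=\lfloor1/(78a)\rfloor$, so that $1/(100a)\le\ell\le L$. By (13), $|r_k|\ge R/e$ for $K-\ell\le k<K$. For these $k$,

$$z_k^2\ge(1.3\,\epsilon/e)^2\ge\epsilon^2/5\ge4500a^2 .$$

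The LR changes at most once during these steps. Therefore

$$x_K\le x_{K-\ell}\exp(a-4500a^2\ell)\le2e^{-6a},$$

a contradiction. This proves (12).

Finally, $b_k\ge m/\rho$ for all $k$ forces $\sum_kz_k^2<\infty$, so $r_k\to0$. By (13), no $r_k$ is zero. Lemma 2 shows that the run succeeds. ∎

### C.3 Proof of Theorem 5

Comparing $w_{k+1}$ with the minimizer in the Aiming condition at $w_k$ gives

$$\operatorname{dist}(w_{k+1},\mathcal S)^2\le\operatorname{dist}(w_k,\mathcal S)^2-2\theta\eta_k\Delta_k+\eta_k^2\|\nabla f(w_k)\|^2 .$$

By Proposition 2, the last term is at most $\theta\eta_k\Delta_k+\frac2{H_0}(\|D_k\|^2-\|D_{k+1}\|^2)$. Sum over $k<K$. ∎

### C.4 Proof of Theorem 6, Part 1

Take $c=\nu(34\rho^2d)^2/(2\kappa^2)$. In particular, $F\le m^2/(16\kappa\rho^2)$. By (4), at any iterate with $\Delta_k\le F$ and $\eta_k\in[0,\bar\eta]$,

$$\|W_k\|\le m,\qquad\|\Gamma_k\|^2\le\tfrac18 .\tag{14}$$

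Set $H_0=m/(2\rho)$ and $H_1=H_0/C$. These satisfy the conditions of Proposition 2. Rule (1) obeys $\eta_k\le1/(H_0+H_1\Delta_k)$, because $\max\{1,t\}\ge(1+t)/2$. We have $\|D_0\|^2\le4dm^2$, and Lemma 4 gives $\operatorname{dist}(w_0,\mathcal S)^2\le m$. Thus $\mathcal V_0\le17\rho dm$.

Assume inductively that $\Delta_j\le F$ for $j\le k$, and that Aiming holds with $\theta=1$ at $w_j$ for $j<k$.

**Aiming at $w_k$.** Theorem 5 gives

$$\|D_k\|^2\le\tfrac{17}4dm^2,\qquad Q_k\le2\bar\eta\sum_{j<k}\eta_j\Delta_j\le34\rho^2d .$$

Hence $\|P_k\|^2=\|D_k\|^2+4\|W_k\|^2\le9dm^2$. By Lemma 5, $\lambda_{\min}(P_k)\ge\nu(34\rho^2d)\,m\ge\kappa\sqrt{2F}$. Lemma 4 now gives Aiming at $w_k$.

**The next loss.** On the segment from $w_k$ to $w_{k+1}$ we have $\|Z\|_2\le2\|Z_k\|_2$. By (5), the Hessian norm on this segment is at most

$$\|U\|_2^2+\|V\|_2^2+\|W\|_2+\|W^*\|_2\le37\sqrt d\,m .$$

If $\Delta_k\ge19\rho\sqrt d\,C$, then $\eta_k\le2/(37\sqrt d\,m)$, and Taylor's theorem gives $\Delta_{k+1}\le\Delta_k$.

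Otherwise, use $\|\Gamma_k\|\le\bar\eta\sqrt{2C}$, which always holds under (1). By (6), $\|W_{k+1}-W_k\|\le7\sqrt d\,m\|\Gamma_k\|$. So

$$\sqrt{\Delta_{k+1}}\le\sqrt{\Delta_k}+\frac{\|W_{k+1}-W_k\|}{\sqrt2}\le\Big(\sqrt{19\rho\sqrt d}+7\rho\sqrt d\Big)\sqrt C\le12\rho\sqrt{dC}=\sqrt F .$$

This closes the induction. Since $\eta_k\Delta_k=\bar\eta\min\{\Delta_k,C\}$, Theorem 5 gives $\sum_k\min\{\Delta_k,C\}\le17dm^2$. Hence $\Delta_k\to0$ and $T\le17dm^2/C$. ∎

## D Lower Bounds

Since $b_k\le\lambda(w_k)+|r_k|$, every successful run in Definition 1 satisfies

$$\limsup_kb_k\le2m/3 .\tag{15}$$

### D.1 Proof of Theorem 1

By (15), there is a first $K$ with $b_K<5m/6$. If $k<K$ and $\eta_k=\bar\eta$, Lemma 1 gives $\xi_k\ge\frac52e^{-\epsilon}\ge1+\sqrt2$, so the loss at least doubles. Proposition 1 and Lemma 3, with $F=R^2/2$, give

$$\tfrac{11}{36}m^2\le b_0^2-b_K^2\le16\sum_{k\le K}\Delta_k\le16(T+1)R^2 .\qquad∎$$

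### D.2 Proof of Theorem 2

Put $\alpha=7\epsilon$. For a given $b_0$, call step $k$

- *early* if $\eta_kb_0\le2e^{-6\alpha}$,
- *critical* if $2e^{-6\alpha}<\eta_kb_0\le2e^{\alpha}$,
- *late* if $\eta_kb_0>2e^{\alpha}$.

The schedule is non-decreasing, so these form three consecutive blocks, some possibly empty. Let $N_1$ count the early steps with $\eta_k\ge1/m$, and let $N_2$ count the critical steps.

**Claim.** *If the run succeeds, then $N_2>N_1$.*

Suppose it succeeds and $N_2\le N_1$. By (15), there is a first $K$ with $b_K<e^{-\alpha/2}b_0$. Lemma 1 applies to all $k<K$ and gives

$$e^{-2\alpha/3}\eta_kb_0\le\xi_k\le e^{\alpha/3}\eta_kb_0 .$$

Since $b_K\ge b_0(1-\sum_{k<K}z_k^2)$, we have $\sum_{k<K}z_k^2>\alpha/4$. Therefore

$$\mathcal A:=\sum_{k<K}\xi_k^2r_k^2\ge\frac{m^2}2\sum_{k<K}z_k^2>\frac{\alpha m^2}8 .\tag{16}$$

We bound the contribution of each block to $\mathcal A$.

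*Early steps.* Here $0\le\xi_k\le2e^{-5\alpha}$, so $2-\xi_k\ge5\alpha\xi_k$. By (11), $\xi_k^2r_k^2\le(r_k^2-r_{k+1}^2)/(5\alpha)$. The contribution is at most $R^2/(5\alpha)$.

*Critical steps.* If a critical step precedes $K$, then so do all early steps. No early step increases $|r_k|$. The $N_1$ counted ones have $\xi_k\in[e^{-\alpha},2e^{-5\alpha}]$, so each multiplies $|r_k|$ by at most $e^{-10\alpha}$. Here we used $2q-1\le q^2$.

A critical step has $\xi_k\le2e^{4\alpha/3}$. So $\xi_k^2\le5$, and the step multiplies $|r_k|$ by at most $e^{3\alpha}$. At every critical $k<K$, then,

$$|r_k|\le Re^{-10\alpha N_1+3\alpha N_2}\le Re^{-7\alpha N_2}.$$

The contribution is at most $5R^2N_2e^{-14\alpha N_2}\le R^2/(5\alpha)$.

*Late steps.* Here $\xi_k\ge2e^{\alpha/3}$, so $\xi_k-2\ge\alpha\xi_k/4$. By (11), $\xi_k^2r_k^2\le4(r_{k+1}^2-r_k^2)/\alpha$. The contribution is at most $4R^2/\alpha$.

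In total, $\mathcal A<5R^2/\alpha$. With (16), this gives $\alpha^2m^2<40R^2$, which contradicts $\alpha m=7R$. The claim follows.

**Part 1.** Let

$$N(t)=\#\{k:1/m\le\eta_k\le e^t\},\qquad\psi(t)=\log_2(1+N(t)).$$

On the range $e^t<\bar\eta$, the function $\psi$ is non-decreasing and takes values in $[0,\log_2(T+1)]$. The variable $t_0=\log(2/b_0)$ lies in $I=[\log\frac4{3m},\log\frac2m]$ and has density at most $3$.

Every critical step has $1/m\le\eta_k<\bar\eta$. So $N(t_0-6\alpha)=N_1$ and $N(t_0+\alpha)=N_1+N_2$. By the claim, success implies $\psi(t_0+\alpha)-\psi(t_0-6\alpha)\ge1$. Hence

$$\Pr[\text{success}]\le3\int_I\big[\psi(t+\alpha)-\psi(t-6\alpha)\big]\,dt\le21\alpha\log_2(T+1).$$

For the last inequality, the two shifted integrals cancel except on intervals of length $7\alpha$ at the ends of $I$. Since $21\alpha=147R/m$, part 1 follows.

**Part 2.** The step-sizes form an arithmetic progression with gap $g\le1/(4m)$. Put $q=1/(4mg)\ge1$. The interval of step-sizes counted by $N_1$ has length at least $1/(4m)$, and the one counted by $N_2$ has length at most $1/(8m)$. Both lie in $[\eta_0,\bar\eta)$. Thus

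$$N_2\le1+\lfloor q/2\rfloor\le\lfloor q\rfloor\le N_1 .$$

By the claim, the run fails for every $b_0$. ∎

### D.3 Proof of Theorem 6, Part 2

Take $c$ as in Appendix C.4, so that (14) holds at every step, and put $\rho_0=3\kappa/\nu(1)$.

As long as $Q_k\le1$, inequality (10) gives $\|D_k\|^2\le(4d+4)m^2$, and hence $\|P_k\|^2\le(4d+8)m^2\le9dm^2$. Lemma 5 then gives

$$P_k\succeq\nu(1)\,mI\succeq(3\kappa/\bar\eta)I .$$

This implies $\lambda(w_k)\ge3/\bar\eta$, which by hypothesis cannot hold forever. So there is a first $K$ with $Q_K>1$.

Consider $k<K$ with $\eta_k=\bar\eta$. By (4), $\bar\eta\|\nabla f(w_k)\|^2\ge6\kappa\|G_k\|^2\ge12\Delta_k$. The matrix $\Gamma_kW_k^\top\Gamma_k=(U_{k+1}-U_k)(V_{k+1}-V_k)$ has norm at most $\frac12\bar\eta^2\|\nabla f(w_k)\|^2$. Using (6) and $\bar\eta\|G_k\|\le1$, we obtain

$$\langle G_k,W_{k+1}-W^*\rangle\le2\Delta_k-\tfrac12\bar\eta\|\nabla f(w_k)\|^2\le-4\Delta_k .$$

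The left side equals $\langle(W_k-W^*)X,(W_{k+1}-W^*)X\rangle$, which is at least $-2\sqrt{\Delta_k\Delta_{k+1}}$. So $\Delta_{k+1}\ge4\Delta_k$. Lemma 3 now gives

$$1<Q_K\le2\bar\eta^2\sum_{k<K}\Delta_k\le\frac{4\rho^2(T+1)F}{m^2}.\qquad∎$$
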